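# SHARP V-CYCLE ERROR BOUNDS FOR MULTILEVEL STOCHASTIC COLLOCATION IN LINEAR-QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Kouri's MG/OPT algorithm for the control of PDEs with uncertain coefficients, whose levels are quadrature rules in the sample space. We consider linear-quadratic problems with positive-definite Hessians, conjugate gradient smoothing, exact line searches, and an exact coarsest solve. We extend Kouri's two-level error bound to any number $K$ of levels and remove a square root from it. For constant, symmetric smoothing, the new bound is the exact worst case when $K=2$, and for every $K$ it is exact to first order in the discrepancies between levels. Suppose further that the numbers $Q_k$ of collocation points grow geometrically, the discrepancies are $O(Q_k^{-\nu})$, and the condition numbers are bounded. Then one V-cycle with Kouri's increasing smoothing schedule multiplies the error by $O(Q_K^{-\nu})$, using $O(Q_K)$ PDE solves above the coarsest level. Constant smoothing can miss this order. For a range of work budgets, we determine up to constants the best factor attainable by any schedule, including its dependence on the regularization parameter. The lower bounds are worst cases over classes of Hessian hierarchies. We also prove an upper bound for strongly convex, nonquadratic problems.

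**Key words.** PDE Optimization, MG/OPT, Sparse Grids, V-Cycle, Worst-Case Analysis

**AMS subject classifications.** 65K05, 65F10, 65N55, 90C15

**1. Introduction.** When the state equation of a control problem has uncertain coefficients, each gradient evaluation requires PDE solves at every node of a quadrature rule. Kouri [11] reduced this cost by applying Nash's MG/OPT framework [12] to the problems

$$\min_{z\in\mathcal Z}\ \widehat J_k(z),\qquad k=1,\dots,K,$$

obtained from sparse grids with $Q_1<\dots<Q_K$ points. In this work, we ask how much one V-cycle of that algorithm reduces the error.

The explicit estimate in [11, Thm. 6.10] concerns linear-quadratic problems, conjugate gradient (CG) smoothing, and $K=2$. Let the Hessians satisfy $\mathbf H_k\ge a_k\mathbf I$ and $\|\mathbf H_2-\mathbf H_1\|\le\varepsilon$, and let $\kappa$ bound the condition number of $\mathbf H_2$. With $T_{1,2}$ pre-smoothing and $T_{2,2}$ post-smoothing steps, the energy error is multiplied by at most

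$$4\sqrt{1-\chi^{-1}}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{T_{1,2}+T_{2,2}},\qquad \chi=\Big(1+\frac\varepsilon{a_1}\Big)\Big(1+\frac\varepsilon{a_2}\Big).\tag{1.1}$$

The computations in [11] use eight levels and are not covered by (1.1).

For the same algorithm, any $K$, and any positive-definite Hessians, we replace (1.1) by the factor $\delta_K$ defined by

$$\delta_1=0,\qquad \delta_k=q_k\,\frac{\rho_k+\delta_{k-1}}{1+\rho_k\delta_{k-1}}.\tag{1.2}$$

Here $\rho_k<1$ bounds the relative discrepancy between $\mathbf H_k$ and $\mathbf H_{k-1}$, and $q_k\le1$ is the reduction due to smoothing (Theorem 4.2). Theorem 4.6 shows that (1.2) is sharp in three senses.

When $Q_k$ grows geometrically and $\rho_k$ has order $Q_k^{-\nu}$, we obtain matching upper and lower bounds. For bounded condition numbers, the increasing schedule of [11, Prop. 6.4] has a worst-case factor of order $Q_K^{-\nu}$, even if $Q_1=1$. The constant schedule of [11, Prop. 6.3] can have a lower order (Theorem 4.7). Theorem 4.9 identifies the best schedule for a given amount of work, up to constants.

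Convergence rates for multilevel methods that coarsen the optimization variable are proved in [1, 3, 18]. For uncertain PDEs, a spatial multigrid solver is analyzed in [4] and multilevel quadrature in [13]. The authors of [17] combine MG/OPT with multilevel Monte Carlo and bound the cost under assumptions on the convergence of the cycles. The methods of [15, 20] reach a given accuracy at a cost comparable to one gradient of that accuracy, and a weighted sum like the one in (4.3) appears in [20]. Their estimates contain an additive discretization error. Ours are contraction factors toward the discrete minimizer, so they can be iterated.

The closest earlier result on a convergence factor that improves under refinement is due to Drăgănescu and Dupont [6]. They construct linear preconditioners of optimal order on spatial hierarchies, using repeated coarse corrections and no smoothing. We are not aware of earlier matching bounds for the MG/OPT V-cycle on a quadrature hierarchy. Individual tools are credited where they are used.

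Section 2 states the problem, and Section 3 recalls the algorithm. Section 4 contains the upper and lower bounds for quadratic problems. Section 5 treats strongly convex problems, Section 6 verifies our assumptions for an elliptic example, and Section 7 concludes.

Throughout, level $1$ is the coarsest. *Positive definite* means bounded, self-adjoint, and coercive, and $\|z\|_{\mathbf H}^2=\langle\mathbf Hz,z\rangle$. The constants in $\lesssim$ and $\asymp$ never depend on $k$ or $K$.

**2. Problem Formulation.** Let $\mathcal Z$ and $\mathcal W$ be real Hilbert spaces, let $\alpha>0$, and let $E_k$ be a quadrature rule with $Q_k$ nodes in the sample space $\Gamma$. The objective function on level $k$ is

$$\widehat J_k(z)=\tfrac12E_k\big[\|\mathbf Cu(z;\cdot)-\bar w\|_{\mathcal W}^2\big]+\tfrac\alpha2\|z\|^2,$$

where $\mathbf A(y)u(z;y)+\mathbf B(y)z=\mathbf b(y)$. Its Hessian is

$$\mathbf H_k=\alpha\mathbf I+E_k[\mathbf B^*\mathbf A^{-*}\mathbf C^*\mathbf C\mathbf A^{-1}\mathbf B].$$

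Sparse-grid weights may be negative, so definiteness must be assumed, as it is in [11, (6.1)].

ASSUMPTION 2.1. *The operators $\mathbf H_1,\dots,\mathbf H_K$ are positive definite.*

Let $m_k^\pm>0$ be the best constants such that

$$m_k^-\mathbf H_{k-1}\le\mathbf H_k\le m_k^+\mathbf H_{k-1}.\tag{2.1}$$

We call $(m_k^+-m_k^-)/(m_k^++m_k^-)$ the *discrepancy* on level $k$. It is always less than one. We let $\rho_k\in[0,1)$ be an upper bound for it and set $s_k=\operatorname{artanh}\rho_k$.

The results on computational work also require the following.

ASSUMPTION 2.2. *The sequences $(Q_k)_{k\ge1}$ and $(\rho_k)_{k\ge2}\subset(0,1)$ are fixed and satisfy*

$$1<\beta_1\le Q_k/Q_{k-1}\le\beta_2,\qquad \rho_k\asymp Q_k^{-\nu}$$

*for some $\beta_1,\beta_2$ and some $\nu>0$.*

Since $\rho_k$ is only an upper bound, this covers all discrepancies of size $O(Q_k^{-\nu})$.

We take worst cases over two classes of hierarchies $(\mathbf H_1,\dots,\mathbf H_K)$ on arbitrary Hilbert spaces. In both, Assumption 2.1 holds and the discrepancies are at most $\rho_k$.

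- In the class $\mathcal H(\kappa)$, where $\kappa>1$, each $\mathbf H_k$ with $k\ge2$ has condition number at most $\kappa$.
- In the class $\mathcal H(\alpha,A,p)$, where $0<\alpha\le A$ and $p\ge0$, each $\mathbf H_k$ with $k\ge2$ satisfies $\mathbf H_k\ge\alpha\mathbf I$. Moreover, for every $j\ge1$, its spectral subspace for $(\alpha+Aj^{-p},\infty)$ has dimension less than $j$.

For $p=0$, the second class confines the spectra to $[\alpha,\alpha+A]$. For $p>0$, it also models the eigenvalue decay typical of PDE control.

**3. The MG/OPT V-Cycle.** Put $\mathcal J_k(z)=\widehat J_k(z)-\langle v_k,z\rangle$, with $v_K=0$.

**Algorithm 1** ([11, 12]). The input is $(k,z_k^-,v_k)$. If $k=1$, return the minimizer of $\mathcal J_1$. Otherwise:

1. Apply $T_{1,k}\ge0$ smoothing steps for $\mathcal J_k$ to $z_k^-$, obtaining $z_{k,1}$.
2. Set $v_{k-1}=v_k+\nabla\widehat J_{k-1}(z_{k,1})-\nabla\widehat J_k(z_{k,1})$. Let $z_{k,2}$ be the output for $(k-1,z_{k,1},v_{k-1})$.
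3. Choose $z_{k,3}=z_{k,1}+\lambda_k(z_{k,2}-z_{k,1})$, with $\lambda_k\ge0$, by a line search for $\mathcal J_k$.
4. Apply $T_{2,k}\ge0$ smoothing steps to $z_{k,3}$, and return the result $z_k^+$.

We call $(T_{i,k})$ the *schedule*. Except in Section 5, the smoother is CG and the line search is exact. We count PDE solves as in [11, §6.4], omitting the coarsest solve, which does not depend on the schedule. The *work* is then

$$\sum_{k=2}^K\big(6+2T_{1,k}+2T_{2,k}\big)Q_k.\tag{3.1}$$

The *error* of $z$ on level $k$ is $z_k^*-z$, where $z_k^*$ minimizes $\mathcal J_k$. Step 2 ensures $\nabla\mathcal J_{k-1}(z_{k,1})=\nabla\mathcal J_k(z_{k,1})$. Let $e$ be the error after pre-smoothing, and let $x$ and $x^+$ be the input and output errors on level $k-1$. Then

$$x=\mathbf H_{k-1}^{-1}\mathbf H_ke,\qquad d:=z_{k,2}-z_{k,1}=x-x^+,\tag{3.2}$$

and the error after the line search is $e-\lambda_kd$. The output error therefore depends only on the Hessians, the schedule, and the input error.

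For a given schedule, $\Delta_K(\kappa)$ and $\Delta_K(\alpha,A,p)$ denote the suprema of

$$\|z_K^*-z_K^+\|_{\mathbf H_K}\big/\|z_K^*-z_K^-\|_{\mathbf H_K}$$

over the respective classes and all nonzero input errors.

**4. The Convex-Quadratic Case.** Recall that $T$ steps of CG for $\mathbf H$ map an error $e$ to $\pi(\mathbf H)e$, where $\pi$ minimizes $\|\pi(\mathbf H)e\|_{\mathbf H}$ among polynomials of degree at most $T$ with $\pi(0)=1$. The energy error is thus multiplied by at most

$$\varphi_T(\mathbf H)=\min_{\deg\pi\le T,\ \pi(0)=1}\ \max_{\operatorname{spec}\mathbf H}|\pi|\le1.$$

If $\mathbf H$ has condition number at most $\kappa$, the Chebyshev polynomial gives

$$\varphi_T(\mathbf H)\le\varphi_T(\kappa):=\frac1{\cosh(T\log\sigma^{-1})}\le2\sigma^T,\qquad\sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{4.1}$$

Since $\log\sigma^{-1}=2\operatorname{artanh}\kappa^{-1/2}=2\operatorname{arsinh}(\kappa-1)^{-1/2}$, we also have

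$$2/\sqrt\kappa\le\log\sigma^{-1}\le2/\sqrt{\kappa-1}.\tag{4.2}$$

**4.1. Error Estimation.** CG and the line search depend nonlinearly on the error, so the coarse cycle is not a fixed preconditioner. On each individual vector, however, it acts like a positive-definite one. The next lemma is the known estimate for steepest descent with relative error [5], written for two inner products. The reflection argument follows Knyazev and Lashuk [10]. Estimates of this type are also applied recursively in the analysis of nonlinear AMLI cycles [9].

LEMMA 4.1. *Let Assumption 2.1 hold. In (3.2), suppose $e\ne0$ and $\|x^+\|_{\mathbf H_{k-1}}\le\delta\|x\|_{\mathbf H_{k-1}}$ with $\delta\in[0,1)$. Then $\langle\mathbf H_ke,d\rangle>0$ and*

$$\min_{\lambda\ge0}\|e-\lambda d\|_{\mathbf H_k}\le\frac{\rho_k+\delta}{1+\rho_k\delta}\,\|e\|_{\mathbf H_k}.$$

*Proof.* In the $\mathbf H_{k-1}$-inner product there is a self-adjoint operator $\mathbf F$ of norm at most $\delta$ with $\mathbf Fx=x^+$. If $x^+$ is a multiple of $x$, take a multiple of the identity. Otherwise, scale the reflection that exchanges the unit vectors along $x$ and $x^+$.

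Put $\mathbf P=(\mathbf I-\mathbf F)\mathbf H_{k-1}^{-1}$, so that $d=\mathbf P\mathbf H_ke$. This operator is self-adjoint in $\mathcal Z$ and lies between $(1-\delta)\mathbf H_{k-1}^{-1}$ and $(1+\delta)\mathbf H_{k-1}^{-1}$. In particular, $\langle\mathbf H_ke,d\rangle>0$. Inverting (2.1) gives

$$(1-\delta)m_k^-\mathbf H_k^{-1}\le\mathbf P\le(1+\delta)m_k^+\mathbf H_k^{-1}.$$

Thus $\mathbf P\mathbf H_k$ is $\mathbf H_k$-self-adjoint with spectrum in $[(1-\delta)m_k^-,(1+\delta)m_k^+]$. If $1/\lambda$ is the midpoint of this interval, then

$$\|\mathbf I-\lambda\mathbf P\mathbf H_k\|_{\mathbf H_k}\le\frac{(1+\delta)m_k^+-(1-\delta)m_k^-}{(1+\delta)m_k^++(1-\delta)m_k^-}=\frac{\rho+\delta}{1+\rho\delta},$$

where $\rho\le\rho_k$ is the discrepancy. The last expression increases with $\rho$. $\square$

THEOREM 4.2. *Let Assumption 2.1 hold. Put $q_k=\varphi_{T_{1,k}}(\mathbf H_k)\varphi_{T_{2,k}}(\mathbf H_k)$, and define $\delta_k$ by (1.2). For every $K\ge2$, every schedule, and every initial guess, one V-cycle with CG smoothing and exact line searches satisfies*

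$$\|z_K^*-z_K^+\|_{\mathbf H_K}\le\delta_K\|z_K^*-z_K^-\|_{\mathbf H_K}.$$

*Moreover,*

$$\delta_K\le\tanh\Big(\sum_{k=2}^Ks_k\prod_{j=k}^Kq_j\Big)<1\qquad\text{and}\qquad\delta_K\le\sum_{k=2}^K\rho_k\prod_{j=k}^Kq_j.\tag{4.3}$$

*Proof.* We show by induction that level $k$ contracts by $\delta_k<1$ for every $v_k$. This is clear for $k=1$. On level $k$, the two smoothers contribute $q_k$. Lemma 4.1 with $\delta=\delta_{k-1}$ contributes the fraction in (1.2), which is less than one. If the pre-smoothed error vanishes, so does the output error.

The fraction in (1.2) equals $\tanh(s_k+\operatorname{artanh}\delta_{k-1})$. By convexity of $\operatorname{artanh}$ on $[0,1)$,

$$\operatorname{artanh}\delta_k\le q_k(s_k+\operatorname{artanh}\delta_{k-1}).$$

We also have $\delta_k\le q_k(\rho_k+\delta_{k-1})$. Iterating these two inequalities proves (4.3). $\square$

REMARK 4.3. *Under the hypotheses of (1.1), we may take $\rho_2=(\chi-1)/(\chi+1)\le1-\chi^{-1}$. By (4.1), the bound (1.1) therefore holds with the square root deleted. For general $K$, (4.3) gives a contraction independent of $K$ whenever $\sum_ks_k<\infty$. No condition on the accuracy of the coarsest grid or on the amount of smoothing is needed.*

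**4.2. Lower Bounds.** By Lemma 4.1, the constraint $\lambda_k\ge0$ is never active. The line search is therefore the $\mathbf H_k$-orthogonal projection of $e$ onto the complement of $d$. Our examples are built from the classical worst case for CG, which goes back to Greenbaum [7].

LEMMA 4.4. *Let $\kappa_0>1$ and $T\ge0$. There exist a diagonal matrix $\Lambda$ with $T+1$ distinct eigenvalues in $[1,\kappa_0]$ and a vector $\xi$ with no zero entries, both continuous in $\kappa_0$, such that $\|\xi\|_\Lambda=1$ and*

$$\|\pi(\Lambda)\xi\|_\Lambda\ge\varphi_T(\kappa_0)\,|\pi(0)|\qquad\text{whenever }\deg\pi\le T.\tag{4.4}$$

*Let $S=\operatorname{diag}((-1)^i)_{i=0}^T$. If $\zeta$ is a multiple of $\xi$ or $S\xi$, then $T$ steps of CG for $\Lambda$ map $\zeta$ to $\varphi_T(\kappa_0)S\zeta$.*

*Proof.* For $T=0$, take $\Lambda=\xi=1$. Otherwise, write $\varphi=\varphi_T(\kappa_0)$. The Chebyshev polynomial $\pi_*$ of degree $T$ for $[1,\kappa_0]$, normalized by $\pi_*(0)=1$, takes the values $(-1)^i\varphi$ at its extremal points $1=\mu_0<\dots<\mu_T=\kappa_0$.

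Let $\ell_i$ be the Lagrange polynomials for these points. The sign of $\ell_i(0)$ is $(-1)^i$, so $1=\pi_*(0)=\varphi\sum_i|\ell_i(0)|$. Put $\Lambda=\operatorname{diag}(\mu_i)$, and choose $\xi_i>0$ with $\mu_i\xi_i^2=\varphi|\ell_i(0)|$. By the Cauchy–Schwarz inequality,

$$\|\pi(\Lambda)\xi\|_\Lambda\ge\Big|\sum_i\varphi\,\ell_i(0)\pi(\mu_i)\Big|=\varphi|\pi(0)|.$$

Equality holds for $\pi_*$, and $\pi_*(\Lambda)=\varphi S$. The same calculation applies to $S\xi$. $\square$

Let $w_0,w_1$ be the standard basis of $\mathbb R^2$, and let $X$ be the matrix that exchanges them. Given $t_j\in[0,s_j]$, put $t=t_2+\dots+t_K$ and

$$G_j=\exp\big((t_{j+1}+\dots+t_K)X\big),\qquad\mathbf H_j=\Lambda\otimes G_j.\tag{4.5}$$

Then $\mathbf H_K=\Lambda\otimes I$, and all spectra lie in $[e^{-t},\kappa_0e^t]$. Since $\mathbf H_{j-1}^{-1}\mathbf H_j=I\otimes\exp(-t_jX)$, the discrepancy on level $j$ is $\tanh t_j\le\rho_j$.

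Define the unit vector $w=\exp(tX/2)w_0/\sqrt{\cosh t}$. The angle between $w$ and $G_1^{-1}w$ has cosine $1/\cosh t$ and hence sine $\tanh t$. All examples below start from the error $\xi\otimes w$, whose $\mathbf H_K$-norm is one.

LEMMA 4.5. *Fix a schedule and $k\in\{2,\dots,K\}$, and put $N_k=\sum_{j=k}^K(T_{1,j}+T_{2,j})$. In (4.5), take $t_j=0$ for $j<k$, and take $\Lambda,\xi$ from Lemma 4.4 with $T=N_k$. Then the output error of the V-cycle has $\mathbf H_K$-norm at least $\varphi_{N_k}(\kappa_0)\tanh t$.*

*Proof.* Say that a vector has *type* $(m,c)$ if it can be written as $\sum_{i=0}^m\Lambda^i\xi\otimes c_i$ with $c_0=c$. Call the input error minus the output error the *correction*. We claim that, on each level $j\ge k-1$, an input error of type $(m,c)$ yields a correction of type

$$\Big(m+\sum_{i=k}^j(T_{1,i}+T_{2,i}),\ \ \mu\,G_1^{-1}G_jc\Big)\qquad\text{for some }\mu\in\mathbb R.$$

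Because $\mathbf H_1=\dots=\mathbf H_{k-1}$, Theorem 4.2 shows that level $k-1$ is solved exactly. This proves the claim for $j=k-1$.

Let $j\ge k$. A smoother applies $\pi(\Lambda\otimes G_j)$ with $\pi(0)=1$. This raises $m$ by at most the number of steps and preserves $c$. The transfer (3.2) replaces $c$ by $G_{j-1}^{-1}G_jc$. By induction, the constant coefficient of $d$ is a multiple of $G_1^{-1}G_jc$. The line search only rescales $d$, so the claim follows.

The final error thus has type $(N_k,\ w-\mu G_1^{-1}w)$. Applying (4.4) to its two components bounds its norm below by

$$\varphi_{N_k}(\kappa_0)\,|w-\mu G_1^{-1}w|\ge\varphi_{N_k}(\kappa_0)\tanh t.\qquad\square$$

THEOREM 4.6. *Let $K\ge2$ and $\rho_2,\dots,\rho_K\in(0,1)$.*

(a) *For every fixed schedule, $\Delta_K(\kappa)\to\tanh(s_2+\dots+s_K)$ as $\kappa\to\infty$.*

*Now fix $\kappa>1$, let $T_{1,k}=T_{2,k}=T\ge1$ for all $k$, and put $q=\varphi_T(\kappa)^2$.*

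(b) *We have $\Delta_2(\kappa)=q\rho_2$ and $\Delta_K(\kappa)\ge q^{K-1}\rho_2\sqrt{1-\rho_2^2}$.*

(c) *If $\rho_k=hb_k$ with fixed $b_k>0$, then*

$$\lim_{h\downarrow0}\frac{\Delta_K(\kappa)}h=\sum_{k=2}^Kb_k\,q^{K-k+1}.$$

*Proof.* All upper bounds follow from Theorem 4.2.

(a) Apply Lemma 4.5 with $k=2$, $t_j=s_j$, and $\kappa_0=\kappa e^{-2t}$. Then $\varphi_{N_2}(\kappa_0)\to1$.

(b) Take $\Lambda,\xi$ from Lemma 4.4 with $\kappa_0=\kappa$ and the given $T$. Let $t_2=s_2$ and $t_j=0$ for $j>2$, so that $\mathbf H_j=\Lambda\otimes I$ for $j\ge2$.

Let $\zeta$ be a nonzero multiple of $\xi$ or $S\xi$. We claim that level $j\ge2$ maps $\zeta\otimes w$ to $\zeta\otimes r_j$, where

$$d_2=G_1^{-1}w,\qquad r_j=q\Big(w-\frac{\langle w,d_j\rangle}{|d_j|^2}d_j\Big),\qquad d_{j+1}=w-r_j.$$

Indeed, pre-smoothing gives $\zeta'\otimes w$ with $\zeta'=\sqrt q\,S\zeta$. By (3.2) and induction, the search direction is $\zeta'\otimes d_j$. The line search acts on the second factor, and post-smoothing changes the first factor to $q\zeta$.

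Let $\theta_j$ be the angle between $w$ and $d_j$. Then $\sin\theta_2=\rho_2$ and $|r_j|=q\sin\theta_j$, which settles $K=2$.

The components of $d_{j+1}$ along and across $w$ have sizes $1-q\sin^2\theta_j$ and $q\sin\theta_j\cos\theta_j$. Hence

$$q\cot\theta_{j+1}=\cot\theta_j+(1-q)\tan\theta_j.$$

It follows that $0<\theta_{j+1}\le\theta_j$ and, on squaring, that

$$\frac{q^2}{\sin^2\theta_{j+1}}=\frac1{\sin^2\theta_j}+\frac{(1-q)^2}{\cos^2\theta_j}.$$

Multiplying by $q^{2(j-2)}$ and summing over $j$ gives

$$\frac{q^{2(K-2)}}{\sin^2\theta_K}\le\frac1{\rho_2^2}+\frac{(1-q)^2}{(1-q^2)(1-\rho_2^2)}\le\frac1{\rho_2^2(1-\rho_2^2)}.$$

This is the required bound on $|r_K|=q\sin\theta_K$.

(c) Take $t_j=s_j=hb_j+o(h)$, and use Lemma 4.4 with $\kappa_0=\kappa e^{-2t}$ and the given $T$. For small $h$, the hierarchy (4.5) belongs to $\mathcal H(\kappa)$. Let $\Lambda^0,\xi^0$ be the limits of $\Lambda,\xi$ as $h\downarrow0$. Every $\mathbf H_j$ tends to $\Lambda^0\otimes I$, and $w\to w_0$.

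Put $B_1=0$ and $B_j=q(b_j+B_{j-1})$. Let $\zeta$ be a nonzero multiple of $\xi^0$ or $S\xi^0$. We claim that if the input error on level $j$ tends to $\zeta\otimes w_0$, then the output error is

$$hB_j\,\zeta\otimes w_1+o(h).$$

This holds for $j=1$. For the induction, note that CG projects $e$ orthogonally, in the $\mathbf H$-inner product, onto the complement of $\mathbf He,\dots,\mathbf H^Te$. This map is homogeneous in $e$, and it is continuous in $(\mathbf H,e)$ wherever these $T$ vectors are independent. By Lemma 4.4, they are independent at $(\Lambda^0\otimes I,\ \zeta\otimes w_i)$ for $i=0,1$.

The pre-smoothed error $e$ therefore tends to $\zeta'\otimes w_0$, where $\zeta'=\sqrt q\,S\zeta$. By (3.2) and the induction hypothesis,

$$x=e-hb_j\,\zeta'\otimes w_1+o(h),\qquad e=d+h(b_j+B_{j-1})\,\zeta'\otimes w_1+o(h).$$

The line-search projector annihilates $d$, and its limit fixes $\zeta'\otimes w_1$. The error after the line search is thus $h(b_j+B_{j-1})\,\zeta'\otimes w_1+o(h)$. By homogeneity and continuity, post-smoothing replaces $\zeta'$ with $q\zeta$ in this expansion, which proves the claim. Finally, $B_K=\sum_kb_kq^{K-k+1}$. $\square$

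**4.3. Smoothing Schedules and Computational Work.** Both schedules in [11, §6.4] have work $O(Q_K)$. Their accuracy can differ by a power of $Q_K$.

THEOREM 4.7. *Let Assumption 2.2 hold, and fix $\kappa>1$.*

(a) *Let $T_{i,k}=(K-k+1)\tau_i$, where $\tau_1,\tau_2\ge0$ are fixed integers, not both zero. Then the work is $O(Q_K)$ and*

$$\Delta_K(\kappa)\asymp Q_K^{-\nu}.$$

*The constants may depend on $\kappa$, $\tau_1$, $\tau_2$, and the sequences in Assumption 2.2.*

(b) *Let $T_{1,k}=T_{2,k}=T\ge1$ be fixed, and suppose $Q_k^{1/k}\to2$. Then*

$$\Delta_K(\kappa)=Q_K^{-\min\{\nu,\ \log_2(1/q)\}+o(1)},\qquad q=\varphi_T(\kappa)^2.$$

*Proof.* In both cases $N_K$ is independent of $K$. Apply Lemma 4.5 with $k=K$, $\kappa_0=\sqrt\kappa$, and $t_K=\min\{s_K,\frac14\log\kappa\}$. The hierarchy belongs to $\mathcal H(\kappa)$, and we obtain $\Delta_K(\kappa)\gtrsim\rho_K$.

(a) The work bound follows from (3.1) and $Q_k\le\beta_1^{k-K}Q_K$. By (4.1), $q_j\le2\sigma^{K-j+1}$. Substituting $m=K-k+1$ in (4.3) gives

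$$\delta_K\lesssim Q_K^{-\nu}\sum_{m\ge1}(2\beta_2^\nu)^m\sigma^{m(m+1)/2}.$$

The series converges because $\sigma<1$.

(b) Here $\rho_k=2^{-\nu k+o(k)}$, so (4.3) gives $\Delta_K(\kappa)\le\max\{q,2^{-\nu}\}^Ke^{o(K)}$. The reverse inequality follows from $\Delta_K(\kappa)\gtrsim\rho_K$ and Theorem 4.6(b). $\square$

For fixed $T$, we have $q\to1$ as $\kappa\to\infty$, so the order in (b) can be arbitrarily small. In (a), the conditioning affects only the constant. Theorem 4.6(a) shows that this dependence cannot be removed. We now find its optimal form in terms of

$$n=(A/\alpha)^{1/(p+2)}\ge1.$$

The next lemma uses the standard treatment of outlying eigenvalues in CG [2].

LEMMA 4.8. *For a hierarchy in $\mathcal H(\alpha,A,p)$, every $k\ge2$, and every integer $m\ge1$, we have $\varphi_{2m\lceil n\rceil}(\mathbf H_k)\le2^{-m}$.*

*Proof.* Put $j=\lceil n\rceil$. Apart from at most $j-1$ larger eigenvalues $\mu_i$, the spectrum lies in $[\alpha,\alpha+Aj^{-p}]$. The ratio of the endpoints is at most $1+n^2\le2n^2$. By (4.1) and (4.2), the normalized Chebyshev polynomial of degree $j$ is bounded on this interval by $2e^{-\sqrt2}<\frac12$.

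Multiply it by the factors $1-\mu/\mu_i$. These lie in $[0,1]$ on the interval, and their product vanishes at the outliers. The resulting polynomial has degree less than $2j$, and its $m$th power proves the claim. $\square$

THEOREM 4.9. *Let Assumption 2.2 hold, and put $\omega=12\beta_1/(\beta_1-1)$. If $\omega Q_K\le W\le\omega nQ_K$, then*

$$\min_{\text{schedules with work}\,\le W}\Delta_K(\alpha,A,p)\ \asymp\ \min\{1,(n/W)^\nu\}.$$

*The constants depend only on $p$ and the sequences in Assumption 2.2.*

*Proof.* We begin with the upper bound. Since $\sum_{k\le\ell}Q_k\le\omega Q_\ell/12$, the work other than smoothing is at most $W/2$.

Fix an integer $m$ with $2^m\ge2\beta_2^\nu$. Let $\ell\le K$ be the largest index with $m\omega nQ_\ell\le W/2$, or let $\ell=1$ if there is none. In all cases,

$$Q_\ell\ge W/(2\beta_2m\omega n).$$

For $\ell=K$, this follows from $W\le\omega nQ_K$.

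Use $2m\lceil n\rceil$ post-smoothing steps on levels $2,\dots,\ell$ and no other smoothing. This costs nothing if $\ell=1$, and at most $8mn\,\omega Q_\ell/12\le W/2$ otherwise. Lemma 4.8 and (4.3) give

$$\delta_K\le\sum_{k>\ell}\rho_k+\sum_{k=2}^\ell2^{-m(\ell-k)}\rho_k\lesssim Q_\ell^{-\nu}\lesssim(n/W)^\nu.$$

We also have $\delta_K<1$.

For the lower bound, fix any schedule with work at most $W$. Let $k$ be the smallest index in $\{2,\dots,K\}$ with $Q_k\ge W/(\omega n)$. Then $Q_k\le\max\{Q_2,\beta_2W/(\omega n)\}$, and (3.1) gives $2N_kQ_k\le W$. Therefore

$$\rho_k\gtrsim\min\{1,(n/W)^\nu\},\qquad N_k\le\omega n/2.$$

Put $\gamma=(\omega+2)^{-p}$. Apply Lemma 4.5 with

$$\kappa_0=1+\frac{\gamma n^2}2,\qquad t_k=\min\Big\{s_k,\ \frac12\log\frac{1+\gamma}{1+\gamma/2}\Big\},$$

and all other $t_j=0$. Multiply every Hessian by $\alpha e^t$, which changes neither the errors nor their ratios. Since $n\ge1$, all spectra now lie in

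$$[\alpha,\alpha\kappa_0e^{2t}]\subset[\alpha,\alpha(1+\gamma n^2)].$$

The space has dimension $2N_k+2\le(\omega+2)n$, and $Aj^{-p}\ge\alpha\gamma n^2$ for all $j$ up to this dimension. The hierarchy therefore belongs to $\mathcal H(\alpha,A,p)$. By (4.1) and (4.2),

$$\varphi_{N_k}(\kappa_0)\ge1/\cosh\big(\omega\sqrt{2/\gamma}\big).$$

Since $\tanh t_k\gtrsim\rho_k$, the result follows. $\square$

Thus work $\omega nQ_K$ yields the order $Q_K^{-\nu}$ uniformly in $\alpha$, while work $\omega Q_K$ yields only $\min\{1,(n/Q_K)^\nu\}$ in the worst case. The next proposition shows that this loss is specific to the V-cycle. It adapts the repeated corrections of [6, 19]. With the line search, no coarse level needs to be accurate.

PROPOSITION 4.10. *Let Assumptions 2.1 and 2.2 hold, and fix an integer $r\ge2$ with $\beta_1^r>2$. Omit all smoothing, and on levels divisible by $r$ perform steps 2 and 3 twice in succession. This cycle contracts by $O(Q_K^{-\nu})$. It uses $O(Q_K)$ PDE solves above level one and at most $2^{K/r}$ coarsest solves. The constants depend only on $r$ and the sequences in Assumption 2.2.*

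*Proof.* Level $k$ is visited at most $2^{1+(K-k)/r}$ times, and level one is visited $2^{\lfloor K/r\rfloor}$ times. The work bounds follow from $2^{1/r}<\beta_1$.

By Lemma 4.1, the recursion (1.2) applies with $q_k=1$ and with the fraction squared when $r$ divides $k$. Every fraction is at most $\bar\delta=\tanh\sum_{k\ge2}s_k<1$. Put $x_i=\delta_{ir}$ and $R_i=\rho_{(i-1)r+1}+\dots+\rho_{ir}\lesssim Q_{ir}^{-\nu}$. For $i\ge2$,

$$x_i\le\min\{\bar\delta,\ x_{i-1}+R_i\}^2.$$

In particular, $x_i\le\bar\delta(x_{i-1}+R_i)$, so $x_i\to0$. For large $i$, we thus have $x_{i-1}+R_i\le\frac12\beta_2^{-\nu r}$ and

$$Q_{ir}^\nu x_i\le\tfrac12Q_{(i-1)r}^\nu x_{i-1}+O(1).$$

Hence $x_i\lesssim Q_{ir}^{-\nu}$. The remaining levels follow from $\delta_k\le\delta_{k-1}+\rho_k$. $\square$

**5. The Strongly Convex Case.** The second estimate in (4.3) has a nonquadratic analogue. The hypothesis on consecutive levels is the similarity condition used for corrected surrogates in distributed optimization [16].

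ASSUMPTION 5.1. *Let $\mathcal C\subset\mathcal Z$ be nonempty, closed, and convex. All minimizations in Algorithm 1 are over $\mathcal C$, and all iterates lie in $\mathcal C$.*

1. *Each $\widehat J_k$ is continuously differentiable near $\mathcal C$ and $a$-strongly convex on $\mathcal C$, with $a>0$.*
2. *The map $\nabla\widehat J_k-\nabla\widehat J_{k-1}$ is $\varepsilon_k$-Lipschitz on $\mathcal C$.*
3. *For every $v_k$, the two smoothers multiply $(\mathcal J_k-\min_{\mathcal C}\mathcal J_k)^{1/2}$ by at most $q_{1,k}\le1$ and $q_{2,k}\le1$, respectively. Put $q_k=q_{1,k}q_{2,k}$.*
4. *The line search does at least as well as both $\lambda=0$ and $\lambda=1$.*

THEOREM 5.2. *Let Assumption 5.1 hold. Define $\delta_1=0$ and $\delta_k=q_k\min\{1,\ \delta_{k-1}+3\varepsilon_k/a\}$. Then one V-cycle multiplies $\widehat J_K-\min_{\mathcal C}\widehat J_K$ by at most $\delta_K^2$, and*

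$$\delta_K\le\frac3a\sum_{k=2}^K\varepsilon_k\prod_{j=k}^Kq_j.$$

*Proof.* We use induction on $k$, for arbitrary $v_k$. Write $f=\mathcal J_k$ and $g=\mathcal J_{k-1}$, with minimizers $x_f$ and $x_g$ over $\mathcal C$. Put $x=z_{k,1}$, $\hat x=z_{k,2}$, $\delta=\delta_{k-1}$, and $\eta=\varepsilon_k/a$. Define $D_0,D\ge0$ by

$$D_0^2=f(x)-f(x_f),\qquad D^2=f(\hat x)-f(x_f).$$

By items 3 and 4 of Assumption 5.1, it suffices to prove $D\le(\delta+3\eta)D_0$ when $\delta+3\eta<1$.

The function $\psi=f-g$ has an $\varepsilon_k$-Lipschitz gradient on $\mathcal C$, and $\nabla\psi(x)=0$. Strong convexity gives $f(z)-f(x_f)\ge\frac a2\|z-x_f\|^2$ on $\mathcal C$, and likewise for $g$. Hence

$$g(x)-g(x_g)\le D_0^2+\psi(x_g)-\psi(x)\le D_0^2+\eta\big(g(x)-g(x_g)\big).$$

By induction, $g(\hat x)-g(x_g)\le\delta^2D_0^2/(1-\eta)$. Furthermore,

$$\psi(\hat x)-\psi(x_f)\le\varepsilon_k\|x_f-x\|\,\|\hat x-x_f\|+\frac{\varepsilon_k}2\|\hat x-x_f\|^2\le\eta(2D_0D+D^2).$$

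Adding these estimates and using $g(x_f)\ge g(x_g)$, we obtain

$$D^2\le\frac{\delta^2D_0^2}{1-\eta}+\eta(2D_0D+D^2).$$

Equivalently, $((1-\eta)D-\eta D_0)^2\le(\delta^2+\eta^2)D_0^2$. Therefore

$$D\le\frac{\delta+2\eta}{1-\eta}D_0\le(\delta+3\eta)D_0,$$

where the last step uses $\delta+3\eta<1$. Iterating the recursion gives the stated sum. $\square$

REMARK 5.3. *Suppose that $Q_k$ grows as in Assumption 2.2 and $\varepsilon_k\lesssim Q_k^{-\nu}$. Suppose also that each smoothing step reduces the gap by a fixed factor below one, as a projected gradient step does for uniformly Lipschitz gradients. The summation in Theorem 4.7(a) then gives $\delta_K\lesssim Q_K^{-\nu}$ for the increasing schedule.*

**6. Optimal Control of an Elliptic PDE.** Let $\Omega\subset\mathbb R^d$ be a bounded convex domain, and let $\Gamma=[-1,1]^M$ carry the uniform density. Take $\mathcal Z=\mathcal W=L^2(\Omega)$, let $\mathbf C$ be the canonical injection, and consider

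$$-\nabla\cdot(\epsilon(y)\nabla u)=f(y)+z\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.$$

Assume $\epsilon\in C^\infty(\Gamma;W^{1,\infty}(\Omega))$ and $\epsilon\ge\epsilon_0>0$. Let $E_1$ be the one-point rule. Let $E_2,E_3,\dots$ be consecutive isotropic Smolyak rules built on Clenshaw–Curtis points, beginning at Smolyak level $k_0$.

PROPOSITION 6.1. *Let $k_0$ be sufficiently large, independently of $\alpha$. For every $\nu>0$, there exist $A$ and $(\rho_k)$, independent of $\alpha$ and $K$, such that Assumption 2.2 holds and the Hessians belong to $\mathcal H(\alpha,A,4/d)$ for all $0<\alpha\le A$.*

*Proof.* The point counts increase strictly and their ratios tend to two, which gives $\beta_1$ and $\beta_2$.

On a bounded convex domain, a uniformly elliptic divergence-form operator with Lipschitz coefficients is an isomorphism from $H^2\cap H_0^1$ onto $L^2$ [8, Thm. 3.2.1.2]. Let $\mathbf L$ be the Dirichlet Laplacian, taken with positive sign. Then $\mathbf R(y)=\mathbf L\mathbf A(y)^{-1}$ is a smooth family of isomorphisms of $L^2(\Omega)$. By compactness of $\Gamma$, there are $c_0,c_1>0$ with $c_0\mathbf I\le\mathbf R\mathbf R^*\le c_1\mathbf I$.

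Self-adjointness gives $\mathbf A^{-1}=\mathbf L^{-1}\mathbf R=\mathbf R^*\mathbf L^{-1}$ on $L^2(\Omega)$. Therefore

$$\mathbf H_k=\alpha\mathbf I+\mathbf L^{-1}\mathbf F_k\mathbf L^{-1},\qquad\mathbf F_k=E_k[\mathbf R\mathbf R^*].$$

For functions whose mixed derivatives up to order $r$ in each variable are bounded by one, the quadrature error is $O(Q_k^{-r}(\log Q_k)^{(M-1)(r+1)})$ [14]. Apply this with $r>\nu$ to $\langle\mathbf R\mathbf R^*z,z\rangle$, uniformly over $\|z\|\le1$. We obtain $\|\mathbf F_k-\mathbb E[\mathbf R\mathbf R^*]\|\lesssim Q_k^{-\nu}$.

For large $k_0$, it follows that $\frac12c_0\mathbf I\le\mathbf F_k\le2c_1\mathbf I$ for all $k$. With $\eta_k=CQ_k^{-\nu}$ and a suitable $C$, we then have

$$(1+\eta_k)^{-1}\mathbf F_{k-1}\le\mathbf F_k\le(1+\eta_k)\mathbf F_{k-1}.$$

The same inequalities hold for the Hessians, whatever the value of $\alpha$. We may thus take $\rho_k=\tanh\eta_k$.

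Finally, $\alpha\mathbf I\le\mathbf H_k\le\alpha\mathbf I+2c_1\mathbf L^{-2}$. The $j$th eigenvalue of $\mathbf L^{-2}$ is $O(j^{-4/d})$ by Weyl's law, and the min–max principle completes the proof. $\square$

For this problem and fixed $\alpha$, the contraction factor of one V-cycle with the increasing schedule decays faster than every power of $Q_K$. The parameter in Theorem 4.9 is $n=(A/\alpha)^{d/(2d+4)}$.

**7. Conclusions.** For quadratic problems with positive-definite Hessians, the recursion (1.2) bounds the MG/OPT V-cycle on any number of levels. Under Assumption 2.2 and with bounded condition numbers, the increasing schedule contracts at the order of the finest discrepancy, and constant smoothing need not. Theorem 4.9 gives the optimal trade-off between work, regularization, and accuracy for a single V-cycle in the stated range of budgets.

Our lower bounds concern classes of Hessian hierarchies, and a particular PDE may behave better. We have not determined the exact worst-case factor for $K\ge3$ when both the condition number and the discrepancies are fixed. Indefinite coarse Hessians and the inexact Hessian products of [11, Alg. 2] are also left for future work.

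## REFERENCES

[1] A. ANG, H. DE STERCK, AND S. VAVASIS, *MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization*, arXiv:2302.04077, 2023.

[2] O. AXELSSON AND G. LINDSKOG, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] L. CHEN, X. HU, AND S. M. WISE, *Convergence analysis of the fast subspace descent methods for convex optimization problems*, arXiv:1810.04116, 2018.

[4] G. CIARAMELLA, F. NOBILE, AND T. VANZAN, *A multigrid solver for PDE-constrained optimization with uncertain inputs*, J. Sci. Comput., 101 (2024), article 13.

[5] E. DE KLERK, F. GLINEUR, AND A. B. TAYLOR, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017), pp. 1185–1199.

[6] A. DRĂGĂNESCU AND T. F. DUPONT, *Optimal order multilevel preconditioners for regularized ill-posed problems*, Math. Comp., 77 (2008), pp. 2001–2038.

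[7] A. GREENBAUM, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[8] P. GRISVARD, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[9] X. HU, P. S. VASSILEVSKI, AND J. XU, *Comparative convergence analysis of nonlinear AMLI-cycle multigrid*, SIAM J. Numer. Anal., 51 (2013), pp. 1349–1369.

[10] A. V. KNYAZEV AND I. LASHUK, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[11] D. P. KOURI, *A multilevel stochastic collocation algorithm for optimization of PDEs with uncertain coefficients*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 55–81. Statement numbers refer to the Argonne preprint.

[12] S. G. NASH, *A multigrid approach to discretized optimization problems*, Optim. Methods Softw., 14 (2000), pp. 99–116.

[13] F. NOBILE AND T. VANZAN, *Multilevel quadrature formulae for the optimal control of random PDEs*, Numer. Math., 157 (2025), pp. 2291–2322.

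[14] E. NOVAK AND K. RITTER, *High dimensional integration of smooth functions over cubes*, Numer. Math., 75 (1996), pp. 79–97.

[15] A. PAING AND A. JACOT, *Convex optimization is free when accuracy is expensive*, arXiv:2609.35418, 2026.

[16] O. SHAMIR, N. SREBRO, AND T. ZHANG, *Communication-efficient distributed optimization using an approximate Newton-type method*, in Proceedings of the 31st International Conference on Machine Learning, 2014, pp. 1000–1008.

[17] A. VAN BAREL AND S. VANDEWALLE, *MG/OPT and MLMC for robust optimization of PDEs*, arXiv:2006.01231, 2020.

[18] F. VANMAELE, Y. ELSHIATY, AND S. PETRA, *Multilevel optimization: Geometric coarse models and convergence analysis*, arXiv:2505.11104, 2025.

[19] P. S. VASSILEVSKI, *Hybrid V-cycle algebraic multilevel preconditioners*, Math. Comp., 58 (1992), pp. 489–512.

[20] S. WEISSMANN, A. WILSON, AND J. ZECH, *Multilevel optimization for inverse problems*, arXiv:2204.13732, 2022.
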